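# A SHORT PROOF OF THE LIMIT THEOREM FOR KERNEL ESTIMATES OF THE TAIL INDEX

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Csörgő, Deheuvels and Mason (1985) on the consistency and asymptotic normality of kernel estimates of the tail index, under their original conditions on the kernel, the bandwidth and the distribution. The reciprocal of the estimate is written as an average of log-ratios of two order statistics. The main error term then reduces to the mean and variance of the logarithm of one uniform order statistic. No Gaussian approximation or uniform bound for the quantile process is used.

*AMS subject classifications.* Primary 62G32; secondary 62G30, 60F05.

*Key words and phrases.* Tail index, kernel estimate, order statistics, Rényi representation, monotone density.

## 1. Introduction and results

Let $X_{1,n}\le\cdots\le X_{n,n}$ be the order statistics of a sample from a distribution function $F$, and put $X_{0,n}=1$. Write $Q(s)=\inf\{x:F(x)\ge s\}$ and $Q(0)=Q(0+)$. Suppose that $1-F$ varies regularly at infinity with index $-a<0$.

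Given a kernel $K$ and a bandwidth $\lambda=\lambda_n>0$, set $m=n\lambda$ and

$$A_n=\sum_{j=1}^n\frac jm K\Big(\frac jm\Big)\{\log^+X_{n-j+1,n}-\log^+X_{n-j,n}\},$$

$$\kappa_n=\int_0^{1/\lambda}K(v)\,dv,\qquad \tilde\kappa_n=\frac1m\sum_{j=1}^nK\Big(\frac jm\Big).$$

Csörgő, Deheuvels and Mason (1985), cited below as CDM, generalized the estimate of Hill (1975) by proposing

$$a_n=\kappa_n/A_n\qquad\text{and}\qquad\tilde a_n=\tilde\kappa_n/A_n$$

as estimates of $a$. Our purpose is to give a short proof of their main result, Theorem 1 below.

Their proof occupies seventeen lemmas. It replaces the uniform quantile process by Brownian bridges through the weighted approximation of Csörgő, Csörgő, Horváth and Mason (1986), and controls the remainders by uniform bounds of Wellner (1978) and Mason (1983).

Later treatments work under different hypotheses. Drees (1998) studies smooth functionals of the tail quantile function under a second order condition. Groeneboom, Lopuhaä and de Wolf (2003) allow an extreme value index of either sign, with smooth kernels of compact support. Closest in method to the present paper are Beirlant, Dierckx, Guillou and Stărică (2002), who treat weighted log-spacings through the exponential representation of Rényi (1953); see also Gardes and Girard (2008). They assume a second order condition and a kernel on $(0,1)$ for which $vK(v)$ is absolutely continuous. For Hill's estimate, Boucheron and Thomas (2015) combine the representations of Rényi and Karamata to bound the fluctuations about the mean.

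The theorem of CDM has no second order condition and places no restriction on the size of the bias. Its kernel may be unbounded, have infinitely many jumps and have unbounded support. We know of no earlier proof in this generality other than the original one.

Our use of Rényi's representation for the leading term is standard, and is found in the last three papers just cited. The simplification lies in the error term. We apply the representation of monotone densities due to Khinchine (1938), for which see Feller (1971, Section V.9), to obtain random variables $V\le T$ with

$$vK(v)=P(V\le v<T).$$

The sum $A_n$ then telescopes. After this, the order statistics can be treated one at a time, and dominated convergence replaces the uniform approximations.

We keep the conditions of CDM and their labels. Those on the kernel are as follows.

- (H1) $K\ge0$ on $(0,\infty)$.
- (H2) $K$ is right continuous and nonincreasing.
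- (H3) $\int_0^\infty K(v)\,dv=1$.
- (H4) $\int_0^\infty v^{-1/2}K(v)\,dv<\infty$.
- (H5) $K$ vanishes on $(\Lambda,\infty)$ for some finite $\Lambda$.
- (H6) $K$ is differentiable on $(\Lambda,\infty)$ for some finite $\Lambda$, and $v^{3/2}K'(v)\to0$ as $v\to\infty$.

The first condition on $F$ is regular variation, in Karamata's form, together with a normalization.

(D1) We have $Q(0)=1$ and

$$Q(1-s)=s^{-1/a}c(s)\exp\Big(\int_s^1\frac{b(u)}u\,du\Big),\qquad0<s\le1,\tag{Q}$$

where $b$ is integrable on $[s,1]$ for each $s>0$, and where $b(s)\to0$ and $c(s)\to c\in(0,\infty)$ as $s\downarrow0$.

(D2) The functions in (Q) satisfy both of the following.

- (i) Either (H5) holds and $c(\cdot)$ is constant on some interval $(0,\varepsilon)$, or $c(\cdot)$ is constant on $(0,1]$.
- (ii) Either (H6) holds, or $b$ is bounded on $(0,1)$.

Throughout, limits are taken as $n\to\infty$ with $\lambda\to0$ and $m=n\lambda\to\infty$. Put

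$$\beta_n=\frac1{\kappa_n}\int_0^{1/\lambda}b(\lambda v)K(v)\,dv,\qquad\sigma^2=\int_0^\infty K^2(v)\,dv.$$

**THEOREM 1.** *Under* (H1–2–3) *and* (D1), *we have $a_n\to_Pa$ and $\tilde a_n\to_Pa$. If* (H4) *and* (D2) *also hold, then $\sigma^2<\infty$ and*

(i) $\sqrt{n\lambda}\,(a_n-\tilde a_n)\to_P0$ *and* $\beta_n\to0$;

(ii) $\displaystyle\frac{\sqrt{n\lambda}}{a\sigma}\Big(a_n-\frac a{1+a\beta_n}\Big)\to_wN(0,1)$.

Theorems 2 and 3 of CDM are quick consequences, and we state them together.

**THEOREM 2.** *Assume* (H1–2–3–4) *and* (D1–2). *There are constants $C_n$ with $C_n(a_n-a)\to_wN(0,1)$ if and only if $\sqrt{n\lambda}\,\beta_n\to0$, and one may then take $C_n=\sqrt{n\lambda}/(a\sigma)$. If instead $\sqrt{n\lambda}\,|\beta_n|\to\infty$, then $a_n-a=-a^2\beta_n(1+o_P(1))$.*

REMARK 1. CDM assume (H4) in the consistency statement as well. The proof below does not need it there.

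REMARK 2. CDM also write $A_n$ as a Stieltjes integral of the logarithm of the empirical quantile function. When $K$ jumps at a point $j/m$, that form uses the left limit $K(j/m-)$ in place of $K(j/m)$. Both theorems hold for this version too; see Remark 3.

## 2. Proof of the theorems

Conditions (H1–2–3) and (D1) are in force from now on. Let $U_1<\cdots<U_n$ be the order statistics of $n$ independent uniform variables on $(0,1)$, and put $U_j=1$ for $j>n$. We may take $X_{n-j+1,n}=Q(1-U_j)$ for $1\le j\le n+1$. Since $EU_j\le j/n$ for all $j$,

$$U_{\lceil mv\rceil}\to_P0\qquad\text{for each fixed }v>0.\tag{1}$$

We shall use Lyapunov's central limit theorem and the theorem of Rényi (1953), which states that

$$\omega_j=j\log(U_{j+1}/U_j),\qquad1\le j\le n,$$

are independent exponential variables with mean one.

Choose $\delta\in(0,1]$ so that $b$ is bounded on $(0,\delta)$. Then (Q) reads

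$$\log Q(1-s)=-\frac1a\log s+h(s)+r(s),$$

where

$$h(s)=\int_{s\wedge\delta}^\delta\frac{b(u)}u\,du,\qquad r(s)=\log c(s)+\int_{s\vee\delta}^1\frac{b(u)}u\,du.$$

The function $r$ has a finite limit at $0$. It is bounded on $(0,1]$, because $\log Q(1-\cdot)$, $\log$ and $h$ are bounded on every interval $[s,1]$. The function $h$ is defined on $(0,\infty)$, vanishes on $[1,\infty)$, and satisfies

$$|h(s)-h(t)|\le M(s\vee t)\,|\log(s/t)|,\qquad M(s)=\sup_{0<u<s\wedge\delta}|b(u)|.\tag{2}$$

Here $M(s)\le M(\delta)<\infty$, and $M(s)\to0$ as $s\downarrow0$.

Put $\phi(v)=vK(v)$, with $\phi(0)=0$, and for any function $f$ on $(0,1]$ let

$$L_n(f)=\sum_{j=1}^n\phi(j/m)\{f(U_j)-f(U_{j+1})\}.$$

Since $Q\ge1$, we obtain

$$A_n=\frac1aS_n+L_n(h)+L_n(r),\qquad S_n=L_n(-\log)=\frac1m\sum_{j=1}^nK(j/m)\,\omega_j.\tag{3}$$

The substitution $u=\lambda v$ splits the bias in the same way:

$$\kappa_n\beta_n=B_n'+B_n'',\qquad B_n'=\int_0^\delta\phi(u/\lambda)\frac{b(u)}u\,du,\qquad B_n''=\int_\delta^1\phi(u/\lambda)\frac{b(u)}u\,du.\tag{4}$$

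Section 2.1 gives the representation of the kernel and deals with the bias. Section 2.2 treats $S_n$. Section 2.3 compares $L_n(h)$ with $B_n'$ and $L_n(r)$ with $B_n''$, and Section 2.4 concludes.

### 2.1 Preliminaries and the bias term

On a separate probability space, with probability $P^*$ and expectation $E^*$, let $(V,Y)$ be uniformly distributed on the region $\{(v,y):v>0,\ 0<y<K(v)\}$, which has area one. Put

$$T=\sup\{t:K(t)>Y\}.$$

Then $V$ has density $K$, and $0<V\le T<\infty$.

**LEMMA 1.** *We have $\phi(v)=P^*(V\le v<T)$ for $v>0$. Moreover, for every function $f$ on $(0,1]$,*

$$L_n(f)=E^*\{f(U_{\lceil mV\rceil})-f(U_{\lceil mT\rceil})\},\tag{5}$$

*and*

$$B_n'=E^*\{h(\lambda V)-h(\lambda T)\}.\tag{6}$$

PROOF. By (H2), $v<T$ if and only if $Y<K(v)$. Thus $\{V\le v<T\}$ is the event that $(V,Y)$ lies in the rectangle $(0,v]\times(0,K(v))$. This rectangle is contained in the region and has area $\phi(v)$.

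It follows that $\phi(j/m)=P^*(\lceil mV\rceil\le j<\lceil mT\rceil)$. Insert this in $L_n(f)$, and extend the sum to all $j\ge1$, the added terms being zero. The sum under $E^*$ telescopes, which gives (5). Likewise, inserting $\phi(u/\lambda)=P^*(\lambda V\le u<\lambda T)$ in $B_n'$ gives (6). Fubini's theorem applies because $\int_0^\delta\phi(u/\lambda)\,du/u\le1$. ∎

In particular, $\phi(v)\le P^*(T>v)$. Therefore

$$|B_n'|+|B_n''|\le\int_0^\infty M(\lambda v)K(v)\,dv+P^*(T>\delta/\lambda)\int_\delta^1\frac{|b(u)|}u\,du\to0$$

by dominated convergence. As $\kappa_n\to1$, we have proved that

$$\beta_n\to0.\tag{7}$$

### 2.2 The random term

**LEMMA 2.** *We have $\tilde\kappa_n\to1$ and $S_n\to_P1$. Under* (H4), *we also have $\sigma^2<\infty$,*

$$\sqrt m\,(\kappa_n-\tilde\kappa_n)\to0\qquad\text{and}\qquad\sqrt m\,(S_n-\kappa_n)\to_wN(0,\sigma^2).$$

PROOF. For $p=1,2$, monotonicity gives

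$$\int_{1/m}^{1/\lambda}K^p(v)\,dv\le\frac1m\sum_{j=1}^nK^p(j/m)\le\int_0^{1/\lambda}K^p(v)\,dv.\tag{8}$$

Put $\eta_n=\int_0^{1/m}K(v)\,dv$, so that $K(1/m)/m\le\eta_n\to0$. By (8), $0\le\kappa_n-\tilde\kappa_n\le\eta_n$. Also $ES_n=\tilde\kappa_n$ and $\operatorname{Var}S_n\le\tilde\kappa_nK(1/m)/m\le\eta_n$. This proves the first two assertions.

Now assume (H4). Then

$$\sqrt m\,\eta_n\le\int_0^{1/m}v^{-1/2}K(v)\,dv\to0,$$

whence $\sqrt m(\kappa_n-\tilde\kappa_n)\to0$. Further, $2\sqrt t\,K(t)\le\int_0^tv^{-1/2}K(v)\,dv$ is bounded in $t$. Hence $K^2(t)$ is at most a constant times $t^{-1/2}K(t)$, and $\sigma^2<\infty$.

Finally, $\sqrt m(S_n-\tilde\kappa_n)=\sum_jw_j(\omega_j-1)$ with $w_j=K(j/m)/\sqrt m$. We have $\sum_j w_j^2\to\sigma^2$ by (8), and $\max_jw_j\le\sqrt m\,\eta_n\to0$. So $\sum_j w_j^3\to0$, and Lyapunov's theorem applies. ∎

### 2.3 The error term

**LEMMA 3.** *If $t>0$ and $j\le n$ is an integer with $t\le j\le t+1$, then*

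$$E\log^2(nU_j/t)\le3/t.$$

PROOF. Since $-\log U_j=\sum_{i=j}^n\omega_i/i$, the variance of $\log(nU_j/t)$ is at most $\sum_{i\ge j}i^{-2}\le2/j\le2/t$. Its mean is

$$\log\frac jt-\Big(\sum_{i=j}^n\frac1i-\log\frac nj\Big).$$

The first term lies in $[0,\log(1+1/t)]$ and the bracket lies in $[0,1/j]$. Both intervals are contained in $[0,t^{-1/2}]$, since $\log(1+x)\le\sqrt x$ and $1/j\le j^{-1/2}$. The squared mean is therefore at most $1/t$. ∎

The next lemma is the main step. Note that (H4) says exactly that $E^*V^{-1/2}<\infty$.

**LEMMA 4.** *Under* (H4), $\sqrt m\,E|L_n(h)-B_n'|\to0$.

PROOF. By (5) and (6),

$$L_n(h)-B_n'=E^*\{D_n(V)-D_n(T)\},\qquad D_n(v)=h(U_{\lceil mv\rceil})-h(\lambda v).$$

If $v\ge1/\lambda$ and $\lceil mv\rceil>n$, both terms of $D_n(v)$ vanish. Otherwise $\lceil mv\rceil\le n$, and we apply (2), the Cauchy–Schwarz inequality and Lemma 3 with $t=mv$. In either case,

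$$\sqrt m\,E|D_n(v)|\le\sqrt{3/v}\;\rho_n(v),\qquad\rho_n(v)=\{EM^2(U_{\lceil mv\rceil}\vee\lambda v)\}^{1/2}.$$

We have $\rho_n\le M(\delta)$, and $\rho_n(v)\to0$ for each $v$ by (1). Since $T\ge V$, dominated convergence gives

$$\sqrt m\,E|L_n(h)-B_n'|\le\sqrt3\,E^*\big[V^{-1/2}\{\rho_n(V)+\rho_n(T)\}\big]\to0.\qquad∎$$

It remains to treat $r$. This is the only place where (D2) enters.

**LEMMA 5.** (i) *For every admissible $\delta$, $L_n(r)\to_P0$.*

(ii) *Under* (D2), *one can choose $\delta$ so that $\sqrt m\,\{L_n(r)-B_n''\}\to_P0$.*

PROOF. (i) The quantity $e_n(v)=E|r(U_{\lceil mv\rceil})-r(0+)|$ is bounded uniformly in $n$ and $v$, and tends to zero for each $v$ by (1). By (5), $E|L_n(r)|\le E^*\{e_n(V)+e_n(T)\}\to0$.

(ii) If $c(\cdot)$ is constant on $(0,1]$, then $c(\cdot)\equiv1$, since $Q(0)=1$. Thus (D2) leaves three cases.

(a) *$c(\cdot)\equiv1$ and $b$ is bounded.* Take $\delta=1$. Then $r=0$ and $B_n''=0$.

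(b) *Condition* (H5) *holds and $c(\cdot)$ is constant on $(0,\varepsilon)$.* Take $\delta\le\varepsilon$, so that $r$ is constant on $(0,\delta)$. As $V\le T\le\Lambda$, (5) shows that $L_n(r)=0$ whenever $U_{\lceil m\Lambda\rceil}<\delta$. By (1), this event has probability tending to one. Also $B_n''=0$ once $\lambda<\delta/\Lambda$.

(c) *$c(\cdot)\equiv1$ and* (H6) *holds.* Let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$. It equals $j/n$ on $[U_j,U_{j+1})$, so

$$L_n(r)-B_n''=\int_\delta^1\{\phi(G_n(u)/\lambda)-\phi(u/\lambda)\}\frac{b(u)}u\,du.$$

By (H6) and $\phi\le1$, we have $\phi'(v)=\phi(v)/v+vK'(v)=o(v^{-1/2})$ as $v\to\infty$. Hence

$$\theta_n=\lambda^{-1/2}\sup\{|\phi'(v)|:v\ge\delta/(2\lambda)\}\to0.$$

The event $\{G_n(\delta)\ge\delta/2\}$ has probability tending to one. On it, for large $n$, the mean value theorem gives

$$\sqrt m\,|L_n(r)-B_n''|\le\theta_n\int_\delta^1\sqrt n\,|G_n(u)-u|\,\frac{|b(u)|}u\,du.$$

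The last integral has bounded expectation, because $nE(G_n(u)-u)^2=u(1-u)\le1$. ∎

### 2.4 Completion of the proofs

PROOF OF THEOREM 1. Applying (2) to each term of $L_n(h)$ gives $|L_n(h)|\le M(\delta)S_n$. By (3) and Lemma 5(i),

$$|A_n-S_n/a|\le M(\delta)S_n+o_P(1).$$

Here $S_n\to_P1$, and $M(\delta)$ can be made arbitrarily small by the choice of $\delta$. Hence $A_n\to_P1/a$. Since $\kappa_n\to1$ and $\tilde\kappa_n\to1$, both estimates are consistent.

Now assume (H4) and (D2). Assertion (i) follows from (7), Lemma 2 and the identity $a_n-\tilde a_n=(\kappa_n-\tilde\kappa_n)/A_n$.

For (ii), choose $\delta$ as in Lemma 5(ii). By (3), (4) and Lemmas 2, 4 and 5,

$$\kappa_n\sqrt m\Big(\frac1{a_n}-\frac1a-\beta_n\Big)=\frac{\sqrt m}a(S_n-\kappa_n)+o_P(1)\to_wN(0,\sigma^2/a^2).$$

Put $\alpha_n=a/(1+a\beta_n)$, so that $1/\alpha_n=1/a+\beta_n$. Then

$$a_n-\alpha_n=-a_n\alpha_n\Big(\frac1{a_n}-\frac1{\alpha_n}\Big),$$

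and $a_n\alpha_n\to_Pa^2$. This proves (ii). ∎

PROOF OF THEOREM 2. By Theorem 1,

$$\frac{\sqrt m}{a\sigma}(a_n-a)=Z_n-d_n,\qquad Z_n\to_wN(0,1),\qquad d_n=\frac{a\sqrt m\,\beta_n}{\sigma(1+a\beta_n)},$$

with $\beta_n\to0$. The assertions for $\sqrt m\,\beta_n\to0$ and for $\sqrt m\,|\beta_n|\to\infty$ follow at once.

Conversely, if $C_n(a_n-a)\to_wN(0,1)$, then $P(a_n\le a)\to1/2$. This probability equals $P(Z_n\le d_n)=\Phi(d_n)+o(1)$, where $\Phi$ is the standard normal distribution function. Hence $d_n\to0$, that is, $\sqrt m\,\beta_n\to0$. ∎

REMARK 3. For the version of $A_n$ in Remark 2, use $vK(v-)=P^*(V<v\le T)$. Then (5) holds with $\lfloor x\rfloor+1$ in place of $\lceil x\rceil$. The limit (1) holds for this index, and Lemma 3 covers it. The proof of Lemma 2 uses only the monotonicity of $K$, and in case (c) of Lemma 5 the kernel is continuous on the range considered. The rest of the proof is unchanged.
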